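# Exchangeable Prediction Through Moving Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bassetti and Bissiri attach a response to each point of a partitions tree sample. They predict it either from the responses in the same cell of a fixed partition or from those within distance $\delta$. We show that, with three or more observations, the second rule is exchangeable only for i.i.d. responses. We then ask whether any exchangeable model can predict through a window that moves with the covariate.

For infinitely extendible models the answer depends on the sampling distribution. Suppose that the responses take finitely many values, each with almost surely positive probability, or have Gaussian errors with known covariance. Under every separable prior, whether one covariate value can affect prediction at another then depends only on their cells in a fixed countable partition. In these two cases, and for compact families of positive continuous densities, a continuous model with the same nondegenerate prior at every covariate value has no window smaller than the whole covariate interval. In contrast, for any base measure with at most one atom, we construct a stationary dependent Dirichlet process whose explicit predictive rule uses only the data within distance $\delta$.

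For sequences of finite length $N$, moving windows always exist. In stationary, strictly positive binary models the range of correlation is then at most $\delta/(N-1)$, and this bound is attained.

**Keywords and phrases.** Conditional independence, dependent Dirichlet process, finite exchangeability, local prediction, neutral to the right processes, partitions tree distributions, predictive inference.

## 1 Introduction

A common way to predict a response is to use only the cases whose covariates are close to the new one. Closeness can mean lying in the same cell of a partition, or lying in a window centred at the new covariate. The second choice avoids arbitrary boundaries. A Bayesian, however, also wants the cases to be exchangeable, so that the joint law does not depend on the order in which they are listed.

Both choices appear in the bivariate model that Bassetti and Bissiri (2007) build on their partitions tree distributions. In their Section 5.2, the responses in each dyadic cell follow an exchangeable law and different cells are independent. In their Section 7.3, the cell is replaced by a window of radius $\delta$, and the result is stated to be exchangeable as well. This last statement, on which the rest of their paper does not depend, is correct only in the trivial case. It leaves a natural question. Can some other exchangeable model have a moving window, or is the fixed partition unavoidable?

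Most work on local prediction does not require exact locality and exchangeability together. Vecchia (1988) conditions on neighbours in a chosen order. Hjort (2026) performs a separate Bayesian analysis in each window. Battiston and Cappello (2025) obtain asymptotic exchangeability for kernel rules, and Stein (2002) studies when distant data are asymptotically negligible.

The closest exact result that we know is due to Geiger and Heckerman (1993, Theorems 12 and 13). Call two coordinates of a random vector *relevant* to each other if they are dependent given some subset of the remaining coordinates. They prove that relevance is transitive for strictly positive laws of binary variables and for regular Gaussian laws. Transitivity rules out moving windows in those two classes. It already fails for responses with three values (Example 3.1), so the general question needs other arguments.

This paper has three aims:

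(a) to show that, for infinite sequences, moving windows are impossible in three classes of sampling models, with no parametric assumption on the prior (Propositions 3.1 and 4.1);

(b) to construct an exchangeable moving-window version of the Blackwell–MacQueen urn (Proposition 5.1);

(c) to describe what changes for finite sequences (Section 6).

The three classes in (a) are positive probabilities on a finite set, Gaussian errors with known covariance, and compact families of positive continuous densities. Proofs are collected in the Appendix.

## 2 Exchangeable Models and Their Windows

Let $\mathbb X\subset\mathbb R$ be an interval, whose points are called *sites*, and fix $\delta>0$ smaller than its length. Responses take values in a Polish space $\mathbb Y$.

A *model with horizon* $N\in\{2,3,\dots,\infty\}$ assigns a law $P_{x_1,\dots,x_n}$ for responses $(\zeta_1,\dots,\zeta_n)$ to every finite list of $n\le N$ sites, repetitions being allowed. The assignment is measurable, permuting the sites permutes the responses, and deleting a site gives the marginal law of the other responses. The last two requirements are (5.6) and (5.7) of Bassetti and Bissiri (2007). They make the pairs $(\xi_i,\zeta_i)$ exchangeable whenever the covariates $\xi_i$ are.

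Call $c$ *irrelevant* to $a$ if, in every list containing one observation at $a$ and another at $c$, these two responses are conditionally independent given the remaining ones. The *window* $W(a)$ is the set of sites that are not irrelevant to $a$. Thus $c\in W(a)$ if and only if $a\in W(c)$. By removing irrelevant observations one at a time, one sees that every predictive distribution at $a$ depends only on the observations in $W(a)$. No smaller set has this property.

Let $q$ be an exchangeable law on $\mathbb Y^N$, with $n$-dimensional marginals $q^{(n)}$. We say that a model is

- *$\delta$-local* if $W(x)\subset(x-\delta,x+\delta)$ for every $x$;
- a *$q$-model* if $P_{x,\dots,x}=q^{(n)}$ for every $x$ and $n$;
- *continuous* if $(x,x')\mapsto P_{x,x'}$ is weakly continuous;
- *stationary* if $\mathbb X=\mathbb R$ and the laws are invariant under a common translation of the sites.

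Independent copies of $q$ on the cells of a fine partition give a $\delta$-local $q$-model, but its dependence structure jumps at the boundaries of the cells. We say that $q$ *admits a moving window* if there is a continuous $\delta$-local $q$-model.

Formula (7.7) of Bassetti and Bissiri (2007) applies the predictive rule of $q$ to the nearby responses:

$$
P(\zeta_{n+1}\in\cdot\mid\zeta_1,\dots,\zeta_n)=q\big(\cdot\mid \zeta_i:\ i\le n,\ |x_i-x_{n+1}|<\delta\big).\tag{2.1}
$$

**Proposition 2.1.** *Let $N\ge3$. The laws generated by (2.1) form a model if and only if $q$ is the law of an i.i.d. sequence.*

For instance, take Laplace's rule of succession, and let $a$ and $c$ be within $\delta$ of $b$ but not of each other. The probability of successes at both $a$ and $c$ is $1/4$ in the order $(a,c,b)$ and $5/18$ in the order $(b,a,c)$.

The failure occurs on an open set of lists. It therefore cannot be dismissed as a null event when the covariates have full support, as they do under the hypergeometric partitions tree distribution with all parameters equal to $N$.

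## 3 Windows and Fixed Partitions

In Sections 3–5 the horizon is infinite. By Kolmogorov's extension theorem and de Finetti's theorem for partially exchangeable arrays, there are random probabilities $\tilde p_x$, defined on one probability space, such that

$$
P_{x_1,\dots,x_n}=\mathbb E\,[\tilde p_{x_1}\otimes\cdots\otimes\tilde p_{x_n}].
$$

We consider three alternative assumptions. Each concerns one site at a time and leaves the dependence between sites unrestricted.

**Condition 3.1.** One of the following holds at every site $x$, almost surely.

3.1.1. (Finitely many responses.) $\mathbb Y=\{1,\dots,k\}$, and all coordinates of $\theta_x:=(\tilde p_x\{1\},\dots,\tilde p_x\{k\})$ are positive.

3.1.2. (Gaussian errors.) $\mathbb Y=\mathbb R^k$, and $\tilde p_x$ is normal with random mean $\theta_x$ and identity covariance.

3.1.3. (Compact family.) $\tilde p_x(dy)=f(y\mid\theta_x)\mu(dy)$, with $\theta_x$ in a compact metric space $\Theta$. Here $\mu$ is $\sigma$-finite with full support, $f$ is positive and continuous on $\mathbb Y\times\Theta$, and distinct parameters give distinct laws.

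Any known nonsingular error covariance reduces to 3.1.2 by a linear map.

In a continuous model, $x\mapsto\theta_x$ is continuous in probability. Indeed, for bounded continuous $g$, the mean square of $\int g\,d\tilde p_x-\int g\,d\tilde p_{x'}$ is the integral of $g\otimes g$ against $P_{x,x}-2P_{x,x'}+P_{x',x'}$. Moreover, each of the three parametrizations is a homeomorphism onto its image.

Call the prior *separable* if the set $\{\theta_x:x\in\mathbb X\}$ is separable for convergence in probability. This holds for continuous models. It also holds whenever $\theta_x(\omega)$ is jointly measurable in $(x,\omega)$, since all the $\theta_x$ are then measurable with respect to one countably generated $\sigma$-field.

Under 3.1.1 or 3.1.2, let $r(x)$ be the dimension of the affine hull of the support of $\theta_x$.

**Proposition 3.1.** *Consider a model with infinite horizon that satisfies Condition 3.1.1 or 3.1.2.*

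*(i) If the prior is separable, there is a countable partition of $\mathbb X$ such that whether $c\in W(a)$ depends only on the cells containing $a$ and $c$.*

*(ii) If the prior is separable and the model is stationary and $\delta$-local, the responses are i.i.d.*

*(iii) If the model is continuous, $W$ is constant on every interval on which $r$ is constant. In particular, $W$ is locally constant on a dense open subset of $\mathbb X$.*

So a fixed partition is present even when none was used to define the prior. By (iii), a window in a continuous model can change only where the dimension of the prior changes.

The proof allows fractional numbers of observations. Irrelevance then becomes an identity between analytic functions, and it suffices to verify this identity near the prior.

The cells need not be independent, and the windows may overlap.

**Example 3.1** (Two staggered partitions). Let $\mathbb X=\mathbb R$ and $k=3$, and let $U_j,V_j$ ($j\in\mathbb Z$) be independent and uniform on $(0,1)$. With $U=U_{\lfloor x\rfloor}$ and $V=V_{\lfloor x+1/2\rfloor}$, put

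$$
\theta_x=\big(U,\ (1-U)V,\ (1-U)(1-V)\big).
$$

Every likelihood factorizes over the variables $U_j,V_j$, so they remain independent a posteriori. Hence $W(x)$ is the union of the two intervals of the forms $[j,j+1)$ and $[j-\frac12,j+\frac12)$ that contain $x$. Relevance is not transitive, and the cells in Proposition 3.1(i) have length $1/2$.

## 4 Laws That Admit No Moving Window

For a $q$-model, Condition 3.1 is a condition on the de Finetti measure of $q$ alone.

**Proposition 4.1.** *Let $q$ be the law of an infinite exchangeable sequence that is not i.i.d. and satisfies one of Conditions 3.1.1–3.1.3. Then every continuous $q$-model has $W(x)=\mathbb X$ for all $x$. In particular, $q$ admits no moving window.*

Thus no other choice of rule can repair (2.1) for a Pólya urn with finitely many colours, at least two of which are present. The conclusion also applies to priors under which distant regions are independent. Suitable additional observations always make such regions dependent.

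Under 3.1.1 and 3.1.2 the proposition follows from Proposition 3.1. Under 3.1.3 the parameter may be infinite-dimensional, and the proof instead follows a complex zero of a Laplace transform from one site to another. The use of such zeros to obstruct factorizations is classical; see Linnik and Ostrovskii (1977).

## 5 A Moving-Window Dirichlet Process

Let $q_\alpha$ be the law of the Blackwell and MacQueen (1973) sequence with base measure $\alpha$ of total mass $\kappa\in(0,\infty)$. Its predictive distribution is proportional to $\alpha$ plus unit masses at the past responses. By Proposition 4.1, $q_\alpha$ admits no moving window if the support of $\alpha$ is finite and has at least two points. For diffuse $\alpha$ the answer is the opposite.

*5.1. Definition.* Suppose first that $\mathbb Y=(0,1)$ and $\alpha(dt)=\kappa\,dt$. Put

$$
\beta(t)=\kappa(1-t),\qquad I_x=(x-\delta/4,\ x+\delta/4),\qquad \ell(dv)=2\,dv/\delta,
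$$

so that $\ell(I_x)=1$. Take a Poisson process of points $(v,t,u)\in\mathbb R\times(0,1)^2$ with intensity

$$
\kappa\,u^{-1}(1-u)^{\beta(t)-1}\,\ell(dv)\,dt\,du.\tag{5.1}
$$

An individual at site $x$ *accepts* each point with $v\in I_x$ with probability $u$. Given the process, these decisions are independent over points and individuals. The individual's response is the least $t$ among the accepted points. The accepted values of $t$ form a Poisson process with rate $1/(1-t)$, so the response is well defined and uniform on $(0,1)$.

The ingredients are known. At one site, (5.1) is the neutral to the right, or beta process, description of the Dirichlet process (Doksum, 1974; Hjort, 1990). Posterior calculations for marked and for dependent neutral to the right processes are given by James (2006) and Epifani and Lijoi (2010). Rao and Teh (2009) and Chung and Dunson (2011) create dependence by sharing atoms located in overlapping regions; see Quintana et al. (2022) for a survey. Such sharing makes distant sites independent before sampling. The new point is that the combination above keeps them independent after every sample.

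*5.2. Predictive distributions.* Given responses $\zeta_1,\dots,\zeta_n$ at $x_1,\dots,x_n$, let $t_1<\dots<t_m$ be their distinct values. Put

$$
J_l=\{i:\zeta_i=t_l\},\qquad d_l=|J_l|,\qquad C_l=\bigcap_{i\in J_l}I_{x_i},
$$

$$
R(v,t)=\beta(t)+\big|\{i\le n:\ v\in I_{x_i},\ \zeta_i>t\}\big|.
$$

Almost surely, each $C_l$ is a nonempty open interval. Let $\mathrm B$ denote the beta function.

**Proposition 5.1.** *In the model just defined, a new response at $x$ satisfies*

$$
P(\zeta_{n+1}>s\mid\zeta_1,\dots,\zeta_n)=\exp\Big\{-\int_0^s h(t)\,dt\Big\}\prod_{l:\,t_l\le s}(1-h_l),\qquad 0<s<1,\tag{5.2}
$$

*where*

$$
h(t)=\int_{I_x}\frac{\kappa\,\ell(dv)}{R(v,t)},\qquad
h_l=\frac{\int_{C_l\cap I_x}\mathrm B\big(d_l+1,R(v,t_l)\big)\,dv}{\int_{C_l}\mathrm B\big(d_l,R(v,t_l)\big)\,dv}.\tag{5.3}
$$

*The model is a stationary, continuous $q_\alpha$-model, and*

$$
(x-\delta/2,\ x+\delta/2)\subset W(x)\subset(x-\delta,\ x+\delta).\tag{5.4}
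$$

*More generally, if $\alpha$ is a finite nonzero measure with at most one atom on a Polish space, there is a stationary, continuous, $\delta$-local $q_\alpha$-model.*

Since $R$ is a step function of $v$, the integrals in (5.3) are finite sums. The reason for locality is that a tie identifies a single point of the Poisson process. The remaining uncertainty about that point is confined to one short interval.

The Dirichlet process with diffuse base measure is an undominated model. The next example shows that domination alone does not prevent a moving window.

**Example 5.1** (Countably many responses). Let $\eta$ be a unit-rate Poisson process on $\mathbb R$. For $m\ge2$, cut $[x-1,x+1)$ into $2^m$ equal half-open cells and record the vector of counts of $\eta$. Call this vector *sparse* if its entries are $0$ or $1$, its end entries are $0$, and no two $1$'s are adjacent. The response at $x$ is the sparse vector with the least $m$.

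Almost surely, this response exists and is unchanged by small displacements of $x$. So the model is stationary and continuous, with countably many responses, and it is not i.i.d.

A count vector determines all the coarser ones, so observing a response amounts to observing its counts. If occupied cells from two observations intersect, they contain the same point of $\eta$, because the shorter cell lies within the longer one and its two empty neighbours. The data therefore sort the occupied cells into classes, one for each point seen.

For each class, let $C$ be the intersection of its cells with all observed empty cells removed. The data say exactly that each such $C$ contains one point and that the rest of $\bigcup_i[x_i-1,x_i+1)$ contains none. A posteriori, these points are independent and uniform on their sets, and $\eta$ is an independent Poisson process outside the observed region.

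A set $C$ can meet $[x-1,x+1)$ only if its class has a cell from a site within distance $2$ of $x$. It is then determined by the observations within distance $2$ of that site. Hence the model is $4$-local, and rescaling gives any $\delta$.

## 6 Finite Horizons

Bassetti and Bissiri (2007) advocate finite exchangeable sequences. In that setting every law admits a moving window.

**Proposition 6.1.** *Let $2\le N<\infty$, and let $q$ be any exchangeable law on $\mathbb Y^N$. There is a stationary, continuous, $\delta$-local $q$-model. If $q^{(2)}$ is not a product law, the model can be chosen so that two responses are dependent exactly when their sites are less than $\delta/(N-1)$ apart.*

The range of dependence in this model shrinks as $N$ grows. The next proposition shows that, for finitely many responses and under positivity assumptions, some such loss is necessary. Its first part is a direct consequence of the theorem of Geiger and Heckerman (1993).

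**Proposition 6.2.**

*(i) Consider a stationary $\delta$-local model with finite horizon $N$ and binary responses, in which all response vectors have positive probability. Then any two responses at distance at least $\delta/(N-1)$ are independent.*

*(ii) Let $q$ be the law of an infinite exchangeable sequence that is not i.i.d. and satisfies Condition 3.1.1. There is $\varepsilon>0$ with the following property. For each $s>0$ and all sufficiently large $N$, every stationary $\delta$-local $q^{(N)}$-model has $\|P_{0,s}-q^{(2)}\|>\varepsilon$ in total variation.*

## 7 Concluding Remarks and Future Work

For infinite sequences with positive probabilities on a finite set, or with Gaussian errors, exact local prediction under a separable prior is always tied to a fixed partition. A moving window becomes possible when responses can identify the latent points that produced them. Formula (5.2) then gives an exchangeable replacement for (2.1), which can be combined with any partitions tree distribution for the covariates.

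We have not characterized all infinite exchangeable laws that admit a moving window. In particular, our results do not cover finite response sets on which $\tilde p_x$ may have zeros, general noncompact families of positive densities, or Dirichlet processes whose base measure has infinite support and at least two atoms. It would also be useful to have a rate in Proposition 6.2(ii).

## Appendix

**Proof of Proposition 2.1.** Sufficiency is clear. For necessity, choose sites $a<b<c$ with $b-a<\delta$, $c-b<\delta$ and $c-a>\delta$. Fix a Borel set $A$. The probability that the responses at $a$ and $c$ both lie in $A$ is $q^{(1)}(A)^2$ in the order $(a,c,b)$. In the order $(b,a,c)$ it is $\int q(A\mid y)^2\,q^{(1)}(dy)$. Equality forces $q(A\mid y)$ to have variance zero, so $q^{(2)}$ is a product law.

(The original formula conditions on events $\{\zeta_i\in A_i\}$. Under that reading, apply the same argument to the indicator that the response at $b$ lies in an arbitrary Borel set.)

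Now suppose that $q^{(n-1)}$ is a product law, where $3\le n\le N$, and consider the list $(a,c,b,\dots,b)$ of length $n$. The first $n-1$ predictions equal $q^{(1)}$ and the last uses all earlier responses, so the joint law is $q^{(n)}$. In the reversed list every prediction uses at most $n-2$ responses, so the joint law is a product. Hence $q^{(n)}$ is a product law. $\square$

The next three lemmas assume an infinite horizon and Condition 3.1.1 or 3.1.2. They hold for an arbitrary set of sites. For a finite set $S$ of sites define, in the two cases respectively,

$$
L_\nu=\prod_{x\in S}\prod_{y=1}^k\theta_x(y)^{\nu_{x,y}},\qquad \nu\in\mathcal V_S:=(0,\infty)^{S\times\mathbb Y},
$$

$$
L_\nu=\prod_{x\in S}\exp\{z_x\cdot\theta_x-\lambda_x|\theta_x|^2/2\},\qquad \nu=(z,\lambda)\in\mathcal V_S:=(\mathbb R^k)^S\times(0,\infty)^S.
$$

Let $\phi(\nu)=\mathbb EL_\nu$, and let $\mathbb P_\nu$ have density $L_\nu/\phi(\nu)$ with respect to the prior. For $a,b\in S$, let $\Gamma_\nu(a,b)$ be the cross-covariance matrix of $\theta_a$ and $\theta_b$ under $\mathbb P_\nu$. We shall use three facts.

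First, $\Gamma_\nu(a,b)$ is real analytic on the connected open set $\mathcal V_S$. This is because the expectations involved are Laplace transforms converging on that set.

Second, $\mathbb P_\nu$ is equivalent to the prior. Let $T_b$ be the $r(b)$-dimensional linear space parallel to the affine hull of the support of $\theta_b$. Then the rows of $\Gamma_\nu(a,b)$ and the columns of $\Gamma_\nu(b,a)$ lie in $T_b$.

Third, by dominated convergence, a site $x$ other than $a,b$ can be removed from $S$ by passing to a limit. One lets $\nu_{x,\cdot}\downarrow0$ in the first case, and takes $z_x=0$, $\lambda_x\downarrow0$ in the second. In the first case, $\Gamma_\nu$ is in fact continuous on the closed orthant.

**Lemma A.1.** *One has $c\notin W(a)$ if and only if $\Gamma_\nu(a,c)=0$ for every finite $S\ni a,c$ and every $\nu\in\mathcal V_S$.*

**Proof.** Under 3.1.1, let $\nu$ have nonnegative integer entries. Then $\mathbb P_\nu$ is the posterior after response $y$ has been seen $\nu_{x,y}$ times at $x$. The matrix $\Gamma_\nu(a,c)$ lists the conditional covariances between the indicators of two further responses at $a$ and $c$. So irrelevance means that it vanishes at all such $\nu$.

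Under 3.1.2, take $\lambda_x\ge1$ observations at each $x\in S$, and let $z_x$ be the sum of their responses. The joint density is $\phi(z,\lambda)$ times a product of standard normal densities. It is smooth and positive. Two responses at $a$ and $c$ are therefore conditionally independent given the others exactly when the matrix

$$
\partial_{z_a}\partial_{z_c}\log\phi=\Gamma_\nu(a,c)
$$

vanishes for all $z$.

These descriptions prove the "if" part. For the converse, let $\theta'$ be an independent copy of $\theta$, with corresponding weight $L'_\nu$. An entry of $2\phi(\nu)^2\,\Gamma_\nu(a,c)$ has the form

$$
\mathbb E\big[(\theta_a-\theta_a')_i\,(\theta_c-\theta_c')_j\,L_\nu L'_\nu\big]=\mathbb E\Big[H\prod_l Z_l^{s_l}\Big],\tag{A.1}
$$

where each $Z_l$ takes values in $(0,1]$. In the first case, $s=\nu$ and $Z_{x,y}=\theta_x(y)\theta'_x(y)$. In the second, $s=\lambda$ and $Z_x=\exp\{-(|\theta_x|^2+|\theta'_x|^2)/2\}$, while $z$ is fixed and absorbed into $H$. The integrand is bounded whenever all $s_l>0$.

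By irrelevance, (A.1) vanishes when all $s_l$ are integers at least $2$. So the finite signed measure $A\mapsto\mathbb E[H\prod_lZ_l^2\,\mathbb I_A(Z)]$ on the unit cube has all moments zero, and is the zero measure. Consequently, for real $s_l>0$, the expectation in (A.1) restricted to $\{\min_lZ_l\ge\varepsilon\}$ is zero. Now let $\varepsilon\downarrow0$. $\square$

**Lemma A.2.** *Let $c\notin W(a)$, let $a,b,c\in S$, and let $\nu\in\mathcal V_S$. There is a positive definite matrix $M_\nu$ such that*

$$
\Gamma_\nu(a,b)\,M_\nu\,\Gamma_\nu(b,c)=0.\tag{A.2}
$$

**Proof.** Under 3.1.1, put $m_y=\mathbb E_\nu\theta_b(y)>0$, and let $e_{b,y}$ be the corresponding coordinate vector. Since $\sum_y\theta_b(y)=1$, one has $\mathbb P_\nu=\sum_ym_y\mathbb P_{\nu+e_{b,y}}$. The difference $\mathbb E_{\nu+e_{b,y}}\theta_a-\mathbb E_\nu\theta_a$ is the $y$-th column of $\Gamma_\nu(a,b)$ divided by $m_y$. The law of total covariance gives

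$$
\Gamma_\nu(a,c)=\sum_ym_y\,\Gamma_{\nu+e_{b,y}}(a,c)+\Gamma_\nu(a,b)\operatorname{diag}(1/m_y)\,\Gamma_\nu(b,c).
$$

By Lemma A.1 the left side and the sum vanish, which proves (A.2).

Under 3.1.2, the function $F=\log\phi$ satisfies

$$
-2\,\partial_{\lambda_b}F=\Delta_{z_b}F+|\nabla_{z_b}F|^2.
$$

Differentiate once in a coordinate of $z_a$ and once in a coordinate of $z_c$. By Lemma A.1, $\partial_{z_a}\partial_{z_c}F$ vanishes identically, together with its derivatives. What remains is $0=2\,\Gamma_\nu(a,b)\Gamma_\nu(b,c)$. $\square$

Under 3.1.1, let $\Gamma^*(a,b)$ be the cross-covariance matrix of $\theta_a$ and $\theta_b$ under the prior. Under 3.1.2, define it in the same way after reweighting the prior by $\exp\{-(|\theta_a|^2+|\theta_b|^2)/2\}$. In both cases $\Gamma^*(a,b)$ is a continuous function of $(\theta_a,\theta_b)$ for convergence in probability. Its rank is at most $\min\{r(a),r(b)\}$, and $\Gamma^*(a,a)$ has rank $r(a)$.

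**Lemma A.3.** *If $\operatorname{rank}\Gamma^*(a,b)=r(a)=r(b)$, then $W(a)=W(b)$.*

**Proof.** We may assume $a\ne b$. Let $c\notin W(a)$, and let $S\ni a,b,c$ be finite. The matrix $\Gamma^*(a,b)$ is a limit of matrices $\Gamma_\nu(a,b)$ with $\nu\in\mathcal V_S$. Hence $\Gamma_\nu(a,b)$ has rank $r(b)$ on a nonempty open subset of $\mathcal V_S$, and there its rows span $T_b$.

On that subset, (A.2) shows that each column of $\Gamma_\nu(b,c)$ is orthogonal to $T_b$ for the inner product defined by $M_\nu$. These columns also lie in $T_b$, so they are zero. By analyticity, $\Gamma_\nu(b,c)=0$ on all of $\mathcal V_S$. Removing $a$ by a limit gives the same conclusion for sets $S\ni b,c$ that do not contain $a$.

Lemma A.1 now yields $c\notin W(b)$. Thus $W(b)\subset W(a)$, and the reverse inclusion follows by symmetry. $\square$

**Proof of Proposition 3.1.** Rank is lower semicontinuous. So each $\theta_a$ has an open neighbourhood $\mathcal U_a$, for convergence in probability, such that $\theta_b\in\mathcal U_a$ implies $\operatorname{rank}\Gamma^*(a,b)\ge r(a)$. For such $b$ one has $r(b)\ge r(a)$, and by Lemma A.3

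$$
\theta_b\in\mathcal U_a\ \text{ and }\ r(b)=r(a)\quad\Longrightarrow\quad W(b)=W(a).\tag{A.3}
$$

(i) For each $d\le k$, the separable metric space $\{\theta_x:r(x)=d\}$ is covered by countably many sets $\mathcal U_a$ with $r(a)=d$. By (A.3), $W$ takes countably many values. Its level sets form the required partition, because the relation $c\in W(a)$ is symmetric.

(ii) Stationarity gives $W(x)=x+W(0)$. The translates of a nonempty bounded set are all distinct, so (i) forces $W(0)=\emptyset$. The responses are then independent, and by stationarity they have a common law.

(iii) By continuity and (A.3), $W$ is locally constant, hence constant, on any interval on which $r$ is constant. The function $r$ is lower semicontinuous and takes finitely many values. In any open interval it is therefore constant near a point where it attains its maximum over that interval. $\square$

**Proof of Proposition 4.1.** Since $q$ is not i.i.d., $\tilde p_x$ is nondegenerate and two responses at $x$ are dependent. Thus $x\in W(x)$ for every $x$. Under 3.1.1 or 3.1.2, $r$ is constant, so $W$ is constant by Proposition 3.1(iii). It follows that $W(x)=\mathbb X$.

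Assume 3.1.3, and suppose that $c\notin W(a)$ for some $a<c$.

*Step 1: a zero.* There is $y\in\mathbb Y$ such that $U_x:=\log f(y\mid\theta_x)$ is nondegenerate. Otherwise, by considering a countable dense set of points $y$, the density would be nonrandom. The variables $U_x$ have a common law, are bounded by a constant $K$, and depend continuously on $x$ in $L^1$.

The function $\varphi(z)=\mathbb Ee^{zU_x}$ is entire and of exponential type. If it had no zeros, Hadamard's theorem would make $\log\varphi$ affine, and $U_x$ would be degenerate. So $\varphi(z_0)=0$ for some $z_0$. Fix a disc $D$ centred at $z_0$ on whose boundary $\varphi$ does not vanish.

For $0\le t\le1$,

$$
\big|\mathbb Ee^{z((1-t)U_x+tU_{x'})}-\varphi(z)\big|\le|z|\,e^{K|z|}\,\mathbb E|U_x-U_{x'}|.
$$

By uniform continuity on $[a,c]$, we can choose $a=x_0<\dots<x_n=c$ such that the entire function

$$
\Phi(w)=\mathbb E\exp\Big\{\sum_{j=0}^nw_jU_{x_j}\Big\},\qquad w\in\mathbb C^{n+1},
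$$

satisfies

$$
\Phi\big(z((1-t)e_j+te_{j+1})\big)\ne0\qquad(z\in\partial D,\ 0\le t\le1,\ 0\le j<n).\tag{A.4}
$$

Here $e_0,\dots,e_n$ are the coordinate vectors.

*Step 2: a factorization.* The joint densities of the responses are positive and continuous, and $\mu$ has full support. The identities expressing conditional independence therefore hold at every point. Setting all responses equal to $y$ gives

$$
\Phi(w+e_0+e_n)\,\Phi(w)=\Phi(w+e_0)\,\Phi(w+e_n)
$$

for all nonnegative integer vectors $w$. Let $w^{0}$, $w^{n}$ and $w^{0n}$ denote $w$ with the indicated coordinates replaced by zero. Taking logarithms and telescoping in coordinates $0$ and $n$ yields

$$
\Phi(w)\,\Phi(w^{0n})=\Phi(w^0)\,\Phi(w^n).\tag{A.5}
$$

Each side of (A.5) has the form $\mathbb Ee^{w\cdot X}$, where $X$ is a sum of two independent bounded vectors. Its values at nonnegative integer $w$ are the moments of the bounded vector $(e^{X_0},\dots,e^{X_n})$, and so they determine the law of $X$. Hence (A.5) holds on all of $\mathbb C^{n+1}$.

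*Step 3: a contradiction.* We use two standard facts (Chirka, 1989; Hörmander, 1990). The zero set of a nonzero entire function is a locally finite union of irreducible analytic hypersurfaces. Each such hypersurface is itself the zero set of an entire function, because the second Cousin problem is solvable in $\mathbb C^{n+1}$.

Let $V=\{G=0\}$ be an irreducible component of $\{\Phi=0\}$ through $z_0e_0$. By (A.4) and the argument principle, the number of zeros in $D$ of

$$
z\mapsto G\big(z((1-t)e_j+te_{j+1})\big)
$$

does not depend on $t$. This number is positive for $j=0$ and $t=0$. Passing successively through $j=0,\dots,n-1$, we find $z_1\in D$ with $z_1e_n\in V$.

By (A.5), the product $\Phi(w^0)\Phi(w^n)$ vanishes on $V$. Since $V$ is irreducible, one of the two factors vanishes on all of $V$. But the first factor equals $\Phi(0)=1$ at $z_0e_0$, and the second equals $1$ at $z_1e_n$. This is a contradiction. $\square$

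**Proof of Proposition 5.1.** Given the Poisson process, the responses are independent, and the law of each depends only on its site. So the construction defines a model, which is stationary by (5.1).

*The predictive formula.* For a set $A$ of individuals, write $n_A(v)=|\{i\in A:v\in I_{x_i}\}|$. Let $\emptyset\ne J\subset A$. The points accepted by all members of $J$ and by no member of $A\setminus J$ occur in $t$ at rate

$$
\rho_{A,J}(t)=\kappa\int_{\bigcap_{i\in J}I_{x_i}}\mathrm B\big(|J|,\ \beta(t)+n_{A\setminus J}(v)\big)\,\ell(dv).
$$

Since $(1-(1-u)^p)/u=\sum_{j<p}(1-u)^j$, the total rate is

$$
\Lambda_A(t)=\sum_J\rho_{A,J}(t)=\kappa\int\sum_{j=0}^{n_A(v)-1}\frac{1}{\beta(t)+j}\,\ell(dv).
$$

This rate is bounded on $(0,s]$ for each $s<1$. By independence of increments, $A_t=\{i\le n:\zeta_i>t\}$ is a Markov jump process that moves from $A$ to $A\setminus J$ at rate $\rho_{A,J}(t)$. For given groups $J_1,\dots,J_m$, the data therefore have density

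$$
\exp\Big\{-\int_0^1\Lambda_{A_t}(t)\,dt\Big\}\prod_{l=1}^m\rho_{A_{t_l}\cup J_l,\,J_l}(t_l)\tag{A.6}
$$

with respect to $dt_1\cdots dt_m$.

Add individual $n+1$ at $x$. On $\{\zeta_{n+1}>s\}$, the enlarged process follows the path $A_t\cup\{n+1\}$ up to time $s$. After $s$, the first $n$ individuals evolve with their own rates. So the density of the data jointly with this event is (A.6), with $A_t$ replaced by $A_t\cup\{n+1\}$ for $t\le s$.

Divide this density by (A.6). In the exponent, $\Lambda_{A_t\cup\{n+1\}}(t)-\Lambda_{A_t}(t)=h(t)$. Each $t_l\le s$ contributes the factor

$$
\frac{\int_{C_l}\mathrm B\big(d_l,\ R(v,t_l)+\mathbb I_{I_x}(v)\big)\,dv}{\int_{C_l}\mathrm B\big(d_l,\ R(v,t_l)\big)\,dv}=1-h_l,
$$

where we used $\mathrm B(d,R)-\mathrm B(d,R+1)=\mathrm B(d+1,R)$. This proves (5.2).

*The law at one site.* Let all sites equal $x$, and let $\alpha_n$ be $\alpha$ plus unit masses at $\zeta_1,\dots,\zeta_n$. For $v\in I_x$ one has $R(v,t)=\alpha_n((t,1))$. Hence

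$$
h(t)=\frac{\kappa}{\alpha_n((t,1))},\qquad h_l=\frac{d_l}{\alpha_n([t_l,1))}.
$$

These are the continuous and discrete hazards of $\alpha_n/(\kappa+n)$. So the model is a $q_\alpha$-model.

*The window.* The function $h$ involves only individuals with $|x_i-x|<\delta/2$. Also, $h_l=0$ unless $J_l$ contains such an individual $i$, in which case $\emptyset\neq C_l\subset I_{x_i}$. Every member of $J_l$, and every individual counted by $R(v,\cdot)$ for $v\in C_l$, then has a site within $\delta/2$ of $x_i$. That site is within $\delta$ of $x$. Thus (5.2) is almost surely a function of the responses in $(x-\delta,x+\delta)$.

Two responses at distance less than $\delta/2$ have diffuse laws and coincide with positive probability, so they are dependent. This proves (5.4).

*Continuity.* Give each individual an independent uniform mark for every Poisson point, and require the mark to be below $u$ for acceptance. Move one individual from $x$ to $x'$. Among the points with $v\in I_x\cup I_{x'}$ and mark below $u$, consider the one with least $t$. Its coordinate $v$ is uniform on that union, and the response changes only if $v\in I_x\triangle I_{x'}$. This has probability at most $4|x-x'|/\delta$. So all the laws are continuous in total variation.

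*Other base measures.* Any diffuse $\alpha$ of mass $\kappa$ is the image of $\kappa\,dt$ under a Borel isomorphism between sets of full measure. Applying it to the responses preserves stationarity, conditional independence and continuity in total variation.

If $\alpha$ has exactly one atom, let $\kappa(1-\tau)$ be its mass. The case $\tau=0$ is trivial. Otherwise, replace each $\zeta_i$ by $\min(\zeta_i,\tau)$. For $s<\tau$, formula (5.2) depends on the data only through these censored responses, so the censored model is still $\delta$-local. Finally, map $\tau$ to the atom, and map $(0,\tau)$ isomorphically onto the diffuse part. $\square$

**Proof of Proposition 6.1.** Put $s=\delta/(N-1)$. Take a unit-rate Poisson process on $\mathbb R\times(0,\infty)$, and attach to its points independent vectors with law $q$. The $i$-th individual finds the lowest point above $(x_i,x_i+s)$ and reports the $i$-th coordinate of its vector. Since $q$ is exchangeable, this defines a stationary $q$-model. Moving a site from $x$ to $x'$ changes the selected point with probability at most $2|x-x'|/s$, so the model is continuous.

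Suppose that two sites in a list of at most $N$ are at least $\delta$ apart. Then some gap between consecutive sites lying between them has length at least $s$. The responses on the two sides of this gap form independent groups. The two given responses are therefore conditionally independent given the rest, and the model is $\delta$-local.

Finally, $P_{x,x'}$ is a mixture of $q^{(2)}$ and $q^{(1)}\otimes q^{(1)}$. The weight of $q^{(2)}$ is the probability that the two individuals select the same point, which is positive exactly when $|x-x'|<s$. $\square$

**Proof of Proposition 6.2.** (i) Suppose that responses at distance $s$ are dependent, and consider the list $0,s,\dots,(N-1)s$. Consecutive responses are relevant to each other. By the transitivity theorem of Geiger and Heckerman (1993), stated in Section 1, so are the first and the last. Hence $(N-1)s\in W(0)$, and $s<\delta/(N-1)$.

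(ii) Let $r>0$ be the rank of the matrix of covariances between the indicators of the first and second responses under $q^{(2)}$. Choose $\varepsilon>0$ so that this matrix has rank at least $r$ under every law within $\varepsilon$ of $q^{(2)}$.

If the assertion fails for some $s$, there are stationary $\delta$-local models with horizons tending to infinity and with $\|P_{0,s}-q^{(2)}\|\le\varepsilon$. Restrict them to the sites $s\mathbb Z$. Since $\mathbb Y$ is finite, a diagonal argument gives a limiting $q$-model on $s\mathbb Z$ with infinite horizon. It is $\delta$-local, because conditional independence is expressed by polynomial identities among the probabilities.

In the limit, $r(x)=r$ at every site, and $\Gamma^*(js,(j+1)s)$ has rank $r$ for every $j$. By Lemma A.3 all windows coincide. Each site belongs to its own window, so $W(0)=s\mathbb Z$. This contradicts $\delta$-locality. $\square$
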